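# How Much Link Choice Can a Randomized Network Withstand? A Square-Root Law for Social Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized network can instrument an endogenous one only if the two overlap enough. This paper determines how much is enough when link formation is left unmodeled. Each agent receives $d$ random links and adds chosen links of total weight $k$, which may depend in any way on outcomes, unobservables and the assignment. Without contextual effects, the threshold is $k=\sqrt d$, whatever the shape of the design. Below it, two quadratic moments estimate the peer effect at the minimax rate $\sqrt{d/n}\,/(1-k/\sqrt d)$ and give finite-sample confidence sets, with no covariates, rank condition or weak dependence. Above it, all values of the peer effect can generate the same data. With contextual effects, the threshold is $(d^{-1/2}+(d-1)^{-1/2})^{-1}$ for random regular designs of degree at least 24, and zero for groups of equal size.

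## 1 Introduction

In the linear-in-means model (Manski, 1993; Bramoullé, Djebbari and Fortin, 2009), the outcomes of $n$ agents satisfy

$$y=\beta_0Wy+WX\delta_0+u,\qquad u=[\mathbf 1,X]\gamma_0+\varepsilon .\tag{1.1}$$

Here $W$ is the network, $X$ holds observed characteristics, $\beta_0$ is the peer effect and $\delta_0$ collects the contextual effects. Random assignment of peers does not make $W$ exogenous, because agents go on to choose links of their own (Carrell, Sacerdote and West, 2013).

Chan, Estrada, Huynh, Jacho-Chávez, Lam and Sánchez-Aragón (2026) use the randomized network $W_0$ as an instrument for $W$, with the aim of avoiding any model of link formation. Their relevance condition asks the two networks to overlap sufficiently. Its primitive version still assumes that certain expectations involving the chosen links are nonzero, and they leave weak instruments and the design of the randomization open. It is therefore unknown how much overlap protects an experiment against *every* way of choosing links.

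We answer this question for regular designs. Suppose that each agent has $d$ assigned links and chosen links of total weight $k$. If $\delta_0=0$, a single estimator works under every formation process when $k<\sqrt d$, and no estimator does when $k>\sqrt d$. We also find the minimax rate below the threshold. With contextual effects the shape of the design matters. Random regular graphs tolerate about $\sqrt d/2$ chosen links, and we compute the exact value. Groups of equal size tolerate none.

Most earlier work restricts link formation, through latent-variable models (Johnsson and Moon, 2021; Auerbach, 2022) or independence between link decisions (Jochmans, 2020). Gao (2024) and Chen (2026) use instruments of the type in Borusyak and Hull (2023) and study their relevance within dyadic formation models. The closest antecedent of our estimator is Kuersteiner and Prucha (2020). They propose building the quadratic moments of Kelejian and Prucha (1999) from an exogenous approximation to $W$, and obtain identification under high-level rank conditions. When the assigned groups are the actual peers ($k=0$), Graham (2008) and Zeng (2026) identify social effects from second moments. For exogenous networks, the rate $\sqrt{d/n}$ appears in Lee (2004); see also Hayes and Levin (2024). What is new here is the amount of endogenous link choice that such moments withstand, and the proof that no other method withstands more.

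Section 2 fixes notation. Section 3 states the model and the square-root law. Section 4 treats estimation, including contextual effects, and Section 5 concludes. The appendices contain all proofs.

## 2 Preliminaries

There are $n\ge4$ agents. A *design* is a simple $d$-regular graph on $n$ positions, $d\ge1$, with adjacency matrix $G^\circ$. A permutation matrix $\Pi$ places agents in positions, giving $G=\Pi G^\circ\Pi^\top$ and $W_0=G/d$.

A *group design* consists of disjoint cliques of size $d+1$. A sequence of designs with fixed $d\ge2$ is *tree-like* if it has $n^{o(1)}$ cycles of each fixed length.

Let $M=I-\mathbf 1\mathbf 1^\top/n$. For $v,w\in\mathbb R^n$, let $\bar v$ be the mean of $v$, and put $\langle v,w\rangle=v^\top w/n$ and $\|v\|^2=\langle v,v\rangle$. For matrices, $\|\cdot\|$ is the operator norm and $\overline{\operatorname{tr}}\,S=\operatorname{tr}(MSM)/(n-1)$. In fixed dimension, $|\cdot|$ is the Euclidean norm.

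Put $\lambda_n=\|MW_0M\|$. With probability tending to one, a uniformly random $d$-regular graph with fixed $d\ge3$ is tree-like and has $\lambda_n\le2\sqrt{d-1}/d+o(1)$ (Bollobás, 1980; Friedman, 2008).

## 3 Peer Effects Model and Identification

The researcher observes $(y,X,W,G)$.

**Assumption 1 (Random Assignment).** $\Pi$ is uniformly distributed and independent of $(X,u)$, and $Mu\ne0$ almost surely.

The traits $(X,u)$ may be fixed or arbitrarily dependent across agents, and $X$ may be endogenous or absent. The assumption does exclude shocks that agents share because they were assigned together.

**Assumption 2 (Linear Model).** Equation (1.1) holds with $|\beta_0|\le\bar\beta$ and $|\delta_0|\le\bar\delta$, for known $\bar\beta\in(0,1)$ and $\bar\delta\ge1$.

**Assumption 3 (Link Budget).** $W=(G+C)/(d+k)$, where $C$ is nonnegative, has zero diagonal, and has all row and column sums equal to $k$.

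The chosen links $C$ may be weighted. Their joint distribution with $(X,u,G)$ is unrestricted, so homophily, strategic linking and simultaneity with $y$ are all allowed. The assigned links carry the share $d/(d+k)$ of each agent's weight.

Our positive results use only that $C\mathbf 1$ is constant and $\|MCM\|\le k$, both of which can be checked in the data. They therefore also cover undirected networks in which each agent drops $j$ assigned links and adds $j'$ others. In that case $k=j+j'$, and $W$ is a known multiple of the row-normalized network.

We first take $\delta_0=0$. Let $e(b)=M(y-bWy)$ and

$$J(v)=\frac{|\langle v,W_0v\rangle|+|\langle v,(W_0^2-I/d)v\rangle|}{\|v\|^2}.$$

Randomization makes $J(e(\beta_0))$ small. The issue is whether link choice can make a wrong value look equally good.

**Definition.** The peer effect *can be hidden* if there are data-generating processes on one probability space, indexed by $b\in[-\bar\beta,\bar\beta]$, with two properties. Process $b$ satisfies the assumptions with $\beta_0=b$. With probability tending to one, all the processes produce the same $(y,X,W,G)$.

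**Theorem 1 (Square-Root Law).** *Consider Assumptions 1–3 with $\delta_0=0$.*

*(i) If $k<\sqrt d$, then in every sample and for all $b_1,b_2\in[-\bar\beta,\bar\beta]$,*

$$|b_1-b_2|\le\frac{8d\,\{J(e(b_1))+J(e(b_2))\}}{(1-\bar\beta^2)(1-k^2/d)}.\tag{3.1}$$

*(ii) If $k=s\sqrt d$ for a fixed $s>1$ and $d=n^{o(1)}$, the peer effect can be hidden on every sequence of designs. This holds even with Gaussian $u$ and an undirected $C$ with at most $2n$ links.*

The summed outcomes of $d$ random peers fluctuate by $\sqrt d$ standard deviations, whereas $k$ deliberately chosen peers can move the sum by $k$ standard deviations. In part (ii), agents who draw strong assigned peers choose weak friends, and conversely. The proof shows that all agents can offset their draws exactly and simultaneously, within everyone's budget. Part (i) shows that no subtler behavior succeeds on a smaller budget.

The critical overlap is thus $\sqrt d/(1+\sqrt d)$: one half for pairs, three quarters for $d=9$, and ten elevenths for $d=100$. Instruments of the form $W_0^pX$ can fail much earlier.

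**Proposition 1 (Linear Instruments).** *Let $x$ and $\eta$ be independent $N(0,I_n)$ vectors, $\beta_0=\delta_0=0$, and $u=Rx+\sqrt{1-R^2}\,\eta$ with $R\in(0,1)$. Let $k=s\sqrt d$ with fixed $s>R$ and $d=n^{o(1)}$. There is a formation process satisfying Assumption 3 under which, with probability tending to one, $MWy$ equals a constant times $W_0M\eta$.*

The vector $W_0M\eta$ has mean zero given $(G,x)$. Every instrument built from $(G,x)$ then has a first stage of pure noise, although (3.1) holds for all $s<1$.

## 4 Estimation

Let $\hat\beta$ minimize $J(e(b))$ over $[-\bar\beta,\bar\beta]$. Following Imbens and Rosenbaum (2005), we obtain a confidence set by inverting a permutation test. With $\tilde\Pi$ a fresh uniform permutation, let

$$\mathcal C_\alpha=\bigl\{b\in[-\bar\beta,\bar\beta]:\ \Pr\nolimits_{\tilde\Pi}\{J(\tilde\Pi e(b))\ge J(e(b))\}>\alpha\bigr\}.$$

For a given design and $k$, let $\mathcal R_n$ be the minimax root mean squared error for $\beta_0$ over all processes satisfying Assumptions 1–3 with $\delta_0=0$.

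**Theorem 2 (Minimax Rate).** *Consider Assumptions 1–3 with $\delta_0=0$, and let $s=k/\sqrt d$.*

*(i) $\Pr(\beta_0\in\mathcal C_\alpha)\ge1-\alpha$. If $s<1$, then both $\{E(\hat\beta-\beta_0)^2\}^{1/2}$ and $\sqrt\alpha\operatorname{diam}\mathcal C_\alpha$ are at most*

$$\frac{56}{(1-\bar\beta^2)(1-s^2)}\sqrt{\frac d{n-3}}.$$

*(ii) Fix $s$ and let $d=n^{o(1)}$. If $s\le1$, then*

$$\liminf_{n\to\infty}\sqrt{n/d}\;\mathcal R_n\ge\frac1{6(1-s)},$$

*where the right side is infinite at $s=1$. If $s>1$, then $\mathcal R_n\to\bar\beta$, which is the risk of always reporting zero.*

### 4.1 Precision and Overlap

The two bounds match in $n$, $d$ and $k$, up to a factor depending only on $\bar\beta$. The minimax error is proportional to $d/(d-k\sqrt d)$ times its value without link choice. In this sense, each chosen link can cancel $\sqrt d$ assigned links. Coverage of $\mathcal C_\alpha$ holds for every $k$, so the set remains valid when the instrument is weak.

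### 4.2 Contextual Effects

Now let $\theta_0=(\beta_0,\delta_0)$ be unknown, fix $d$ and $k$, and for $d\ge2$ define

$$k_*=\Bigl(\frac1{\sqrt d}+\frac1{\sqrt{d-1}}\Bigr)^{-1}.$$

**Assumption 4 (Moments).** The number of covariates is fixed. For some $L<\infty$, with probability tending to one, the entries of $M[X,u]$ have mean fourth power at most $L$, and $[X,u]^\top M[X,u]/n$ has smallest eigenvalue at least $1/L$.

For $k<k_*$, let $H=\{G^2+(k_*^2+k_*\sqrt d-k^2)I\}^{-1}$. Let $S_1,\dots,S_4$ be the matrices $S-(\overline{\operatorname{tr}}\,S)I$ for $S=G,G^2,H,GH$. For $\theta=(b,\delta)$, put $e(\theta)=M(y-bWy-WX\delta)$. Let $\hat\theta$ minimize

$$\mathcal J(\theta)=\sum_{j=1}^4\bigl\{|\langle e(\theta),S_je(\theta)\rangle|+|X^\top S_je(\theta)|/n\bigr\}$$

over the parameter set of Assumption 2.

**Theorem 3 (Threshold with Contextual Effects).** *Consider Assumptions 1–4.*

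*(i) Let the designs be tree-like with $\limsup\lambda_n\bar\beta\le2/5$. If $k<k_*$, then $\hat\theta-\theta_0=O_p(n^{-1/2})$ along every sequence of data-generating processes. Without the condition on $\lambda_n$, this holds for $k<\min\{1,\sqrt3(1-\bar\beta)\}k_*$.*

*(ii) On tree-like designs with $k>k_*$, the peer effect can be hidden.*

*(iii) On group designs with any $k>0$, the peer effect can be hidden.*

*Parts (ii) and (iii) need only one Gaussian covariate and $\delta_0=1$.*

The condition on $\lambda_n$ always holds if $\bar\beta\le2/5$. For random regular designs with $d\ge24$, it holds for every $\bar\beta<1$. In both cases $k_*$ is the exact threshold. If also $X^\top M\varepsilon/n=O_p(n^{-1/2})$, regressing $e(\hat\theta)$ on $MX$ recovers the direct effects at the same rate.

Chan et al. (2026) note that their instruments fail for groups of equal size, while Zeng (2026) identifies both social effects in such groups when $k=0$. Part (iii) shows that no method extends this guarantee to a positive link budget.

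## 5 Conclusion

An observable bound on link choice can replace both a model of link formation and a rank condition. The bound is $\sqrt d$ for the peer effect alone. With contextual effects it is about half as large on random regular designs and zero for equal groups, which gives experimenters a reason to assign overlapping neighborhoods.

These are worst-case thresholds. The impossibility results use weighted links and Gaussian traits, and a particular population may tolerate more link choice. We have not determined the exact thresholds for irregular designs or unweighted chosen links, whether consistency is possible at equality, or whether $k_*$ remains sharp without the condition on $\lambda_n$.

## Appendix A: Primitive Conditions for Relevance

Throughout the appendices,

$$\rho=\frac d{d+k},\quad r=1-\rho,\quad B=\rho W_0,\quad\sigma_1=\frac{\sqrt d}{d+k},\quad\sigma_2=\frac{\sqrt{d-1}}{d+k}.$$

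In this appendix all vectors are demeaned and $W$ stands for $MW=MWM$. Assumption 3 gives

$$\|Bv\|\le\rho\|v\|,\qquad\|Wv-Bv\|\le r\|v\|,\qquad\|Wv\|\le\|v\|.\tag{A.1}$$

**Proof of Theorem 1(i).** Let $m=Wy$ and $S=W_0^2-I/d$. Put $q_1(b)=\langle e(b),W_0e(b)\rangle$ and $q_2(b)=\langle e(b),Se(b)\rangle$. Since $e(b)=y-bm$,

$$q_1(b_1)-q_1(b_2)=(b_2-b_1)\{2\langle m,W_0y\rangle-(b_1+b_2)\langle m,W_0m\rangle\},$$

$$b_2q_2(b_1)-b_1q_2(b_2)=(b_2-b_1)\{\langle y,Sy\rangle-b_1b_2\langle m,Sm\rangle\}.$$

Take $\rho$ times the first line minus $\rho^2$ times the second. The result is $(b_2-b_1)\Gamma$, where

$$\begin{aligned}\Gamma={}&\bigl\{r^2\|y\|^2-\|m-By\|^2\bigr\}\\&+\bigl\{\langle m,(I-b_1B)(I-b_2B)m\rangle-r^2b_1b_2\|m\|^2\bigr\}\\&+(\sigma_1^2-r^2)\bigl(\|y\|^2-b_1b_2\|m\|^2\bigr).\end{aligned}$$

The first term is nonnegative by (A.1). So is the second, because the eigenvalues of $(I-b_1B)(I-b_2B)$ are at least $(1-\rho)^2=r^2$. Hence

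$$\Gamma\ge\rho^2d^{-1}(1-k^2/d)(1-\bar\beta^2)\|y\|^2.$$

We have $y\ne0$ because $u\ne0$, so $0<\|e(b)\|\le2\|y\|$. Therefore

$$|b_2-b_1|\Gamma\le4\rho\|y\|^2\{J(e(b_1))+J(e(b_2))\}.$$

Since $\rho\ge1/2$, (3.1) follows. ∎

For tree-like designs we use standard facts about the $d$-regular tree (see McKay, 1981). Let $\mu$ be the spectral measure at the root of its adjacency operator divided by $d+k$. The support of $\mu$ is $[-2\sigma_2,2\sigma_2]$. Its orthonormal polynomials $P_j(a)$ satisfy $P_0=1$ and

$$aP_0=\sigma_1P_1,\qquad aP_1=\sigma_1P_0+\sigma_2P_2,\qquad aP_j=\sigma_2(P_{j-1}+P_{j+1})\quad(j\ge2).\tag{A.2}$$

Counting closed walks shows that, for each polynomial $\phi$,

$$\phi(B)_{ii}=\textstyle\int\phi\,d\mu\quad\text{for all but }n^{o(1)}\text{ agents }i.\tag{A.3}$$

Thus $\bar\phi:=\overline{\operatorname{tr}}\,\phi(B)\to\int\phi\,d\mu$ for continuous $\phi$, and $\liminf\lambda_n\ge2\sigma_2$. Define

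$$\tau=\frac{\sigma_2}{\sigma_1+\sigma_2}<\frac12,\qquad r_*=\frac{k_*}{d+k}=\tau\sigma_1=(1-\tau)\sigma_2,\qquad\omega^2=\frac{1+\tau}\tau r_*^2.$$

**Proposition A.1.** *Under the conditions of Theorem 3(i), put*

$$\epsilon=\mathcal J(\theta)+\mathcal J(\theta_0)+\sum_j\|X^\top S_jX\|/n.$$

*There is a constant $c>0$ such that, for large $n$, on the event in Assumption 4 and for all admissible $\theta$, the inequality $\epsilon\le c$ implies $|\theta-\theta_0|\le\epsilon/c$.*

**Proof.** Constants depend only on $d,k,\bar\beta,\bar\delta,L$ and the number of covariates.

*Step 1: a quadratic inequality.* Let $h=|\theta-\theta_0|$, $t=b-\beta_0$, $e=e(\theta)$, and

$$z=ty+X(\delta-\delta_0),\qquad m=Wz=u-e,\qquad\xi=X\{t\delta_0-\beta_0(\delta-\delta_0)\}.$$

By (1.1),

$$p:=z-W\xi=\beta_0m+tu+X(\delta-\delta_0).\tag{A.4}$$

All four vectors have norm $O(h)$. For scalars, define

$$\ell_a(z;\xi,p,m)=(m-az)^2+\omega^2(z-p-a\xi)^2-r^2(z^2+\omega^2\xi^2).$$

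The coefficient of $z^2$ is $N(a)=a^2+\omega^2-r^2>0$. The minimum over $z$ is the quadratic form

$$f_a(\xi,p,m)=\frac{\omega^2(m-ap-a^2\xi)^2-r^2m^2-r^2\omega^2(p+a\xi)^2}{N(a)}-r^2\omega^2\xi^2.$$

Let $F(a)$ be its symmetric $3\times3$ matrix. The entries lie in the span of $1,a,a^2,1/N,a/N$, and $N(B)^{-1}$ is a multiple of $H$.

For a triple of vectors $w=(w_1,w_2,w_3)$, let $\mathcal F(w)=\sum_{i,j}\langle w_i,F_{ij}(B)w_j\rangle$. Apply the middle inequality of (A.1) to $z$ and to $\omega\xi$, add the squares, and expand in an eigenbasis of $B$. This gives

$$\mathcal F(\xi,p,m)\le0.\tag{A.5}$$

*Step 2: $\int F\,d\mu$ is positive definite.* Fix scalars $\xi,p,m$, and let $z(a)=\sum_jz_jP_j(a)$ be the minimizer of $\ell_a$. By (A.2),

$$\int(m-az)^2d\mu=(m-\sigma_1z_1)^2+(\sigma_1z_0+\sigma_2z_2)^2+\sigma_2^2\sum_{j\ge1}(z_j+z_{j+2})^2.$$

Apply $(v+v')^2\ge(1-\tau)(v^2-v'^2/\tau)$ to every square but the first. Since $(1-\tau)\sigma_1^2\ge r_*^2$, the integral is at least

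$$(m-\sigma_1z_1)^2+r_*^2z_0^2+\frac{r_*^2}{1-\tau}z_1^2-\frac{r_*^2}\tau\sum_{j\ge2}z_j^2.$$

Add the remaining terms of $\ell_a$ and use $\omega^2=r_*^2+r_*^2/\tau$. Completing the square in $z_1$ gives

$$\begin{aligned}\int f_a\,d\mu\ge{}&(m-\sigma_1z_1)^2+\omega^2(z_0-p)^2+\frac{\omega^2}{1-\tau^2}\{z_1-(1-\tau^2)\sigma_1\xi\}^2\\&+(r_*^2-r^2)\Bigl(\sum_jz_j^2+\omega^2\xi^2\Bigr).\end{aligned}$$

As $r<r_*$, this is positive unless $\xi=p=m=0$. Hence $\bar F=(\bar F_{ij})\succeq c_0I$ for some $c_0>0$ and all large $n$.

*Step 3: a positive weight.* Write

$$f_a(0,v+\beta_0m,m)=\phi_0(a)v^2+2\phi_1(a)vm+\phi_2(a)m^2,$$

and let $\pi=\phi_2+t\phi_1$. Then

$$N(a)\pi(a)/\omega^2=(1-ab)(1-a\beta_0)-r^2b\beta_0-r^2/\omega^2.$$

We have $r^2/\omega^2\le(k/k_*)^2/3$ and $r^2\le\sigma_1^2/4\le\sigma_2^2/2\le\lambda_n^2/8+o(1)$. Let $a$ be an eigenvalue of $B$ on $\mathbf 1^\perp$. If $\limsup\lambda_n\bar\beta\le2/5$, the display is at least

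$$\tfrac9{25}-\tfrac1{50}-\tfrac13-o(1)=\tfrac1{150}-o(1).$$

Under the alternative condition of Theorem 3(i), it is at least

$$(1-\rho\bar\beta)^2-r^2\bar\beta^2-r^2/\omega^2\ge(1-\bar\beta)^2-(k/k_*)^2/3>0.$$

In both cases $\pi(B)$ is uniformly positive definite on $\mathbf 1^\perp$.

*Step 4: using the moments.* Split each vector as $v=v_X+v_\perp$ by projection on the columns of $X$. By Assumption 4 and the definition of $\epsilon$,

$$\langle v,\phi(B)v'\rangle=\bar\phi\langle v,v'\rangle+O(\epsilon)\tag{A.6}$$

for $\phi\in\{F_{ij},\phi_j,\pi\}$. Here $v$ and $v'$ range over $u_\perp$, $e_\perp$ and the columns of $X$, except that $u_\perp$ may not be paired with $e_\perp$.

Let $w=(\xi,p,m)$. The entries of $w_X$ are combinations of columns of $X$ with coefficients $O(h)$. Also $w_\perp=(0,tu_\perp+\beta_0m_\perp,m_\perp)$, where $m_\perp=u_\perp-e_\perp$. By (A.4), (A.6) and Step 2, for some $c_1>0$,

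$$\mathcal F(w)\ge c_1\|tu_X+X(\delta-\delta_0)\|^2+\mathcal F(w_\perp)-O(\epsilon h).$$

Put $\nu=\|u_\perp\|$, $\nu'=\|e_\perp\|$ and $\Delta=\nu-\nu'=O(h)$. Note that $\nu$ is bounded away from zero. For symmetric $S$,

$$2\langle u_\perp,Sm_\perp\rangle=\langle u_\perp,Su_\perp\rangle-\langle e_\perp,Se_\perp\rangle+\langle m_\perp,Sm_\perp\rangle.$$

Using this with $S=\phi_1(B)$, and then (A.6), we get

$$\mathcal F(w_\perp)=t^2\bar\phi_0\nu^2+t\bar\phi_1(2\nu\Delta-\Delta^2)+\langle m_\perp,\pi(B)m_\perp\rangle+O(\epsilon h).$$

By Step 3, $\|v\|_\pi^2=\langle v,\pi(B)v\rangle$ defines a norm. For small $\epsilon$, the triangle inequality and (A.6) give

$$\begin{aligned}\|m_\perp\|_\pi^2&\ge\frac{(\|u_\perp\|_\pi^2-\|e_\perp\|_\pi^2)^2}{(\|u_\perp\|_\pi+\|e_\perp\|_\pi)^2}=\frac{\{\bar\pi\Delta(\nu+\nu')+O(\epsilon)\}^2}{\bar\pi(\nu+\nu')^2\{1+O(\sqrt\epsilon)\}}\\&\ge\bar\pi\Delta^2-O(\epsilon h+\sqrt\epsilon\,h^2).\end{aligned}$$

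The leading terms of $\mathcal F(w_\perp)$ now sum to the form $\bar F$ evaluated at $(0,t\nu+\beta_0\Delta,\Delta)$. This is at least $c_1t^2\nu^2$, after reducing $c_1$ if necessary. By (A.5),

$$c_1h^2/L\le c_1\|tu+X(\delta-\delta_0)\|^2\le O(\epsilon h+\sqrt\epsilon\,h^2).$$

For small $\epsilon$, this gives $h=O(\epsilon)$. ∎

## Appendix B: Proofs of Main Results

Call a matrix *feasible* if it is doubly stochastic with zero diagonal. When we choose a feasible $V$ satisfying linear constraints, we take the lexicographically smallest one and set $C=kV$, so that $W=B+rV$. If none exists, $C$ gives weight $k/2$ to each edge of a fixed cycle through all agents. In either case $y$ is the unique solution of (1.1). All Gaussian vectors below are independent of $\Pi$.

**Proof of Theorem 2(i).** Both $W_0$ and $W_0^2-I/d$ have zero diagonal, $\operatorname{tr}S^2\le n/d$ and $|\overline{\operatorname{tr}}\,S|\le1/(n-1)$. For any nonzero $v\perp\mathbf 1$, Lemma C.1 gives

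$$E\,J(\tilde\Pi v)^2\le4\Bigl\{\frac2{d(n-3)}+\frac1{(n-1)^2}\Bigr\}\le\frac{12}{d(n-3)}.\tag{B.1}$$

Given $u$, the statistic $J(e(\beta_0))=J(Mu)$ has its permutation distribution. This proves coverage.

Since $J(e(\hat\beta))\le J(e(\beta_0))$, the risk bound follows from (3.1), (B.1) and $16\sqrt{12}<56$. By Markov's inequality, every $b\in\mathcal C_\alpha$ has $J(e(b))^2\le12/\{\alpha d(n-3)\}$. Then (3.1) bounds the diameter. ∎

**Proof of Theorems 1(ii) and 2(ii).** Fix $\vartheta\in(0,1)$ with $\vartheta s\le1$, and let $\kappa=\rho(1-\vartheta s)$. Call $w\in\mathbb R^n$ *good* if some symmetric feasible $V$ satisfies

$$VMw=-\vartheta\sqrt d\,W_0Mw.$$

The resulting network satisfies $Ww=\kappa W_0w+(1-\kappa)\bar w\mathbf 1$. The selected $V$ is a vertex of a polytope defined by $2n$ equations in nonnegative edge weights, so it has at most $2n$ links.

Let $\eta\sim N(0,I_n)$. Given $G$, the rows of $Z=[\eta,\sqrt d\,W_0\eta]$ are $N(0,I_2)$, and the covariance matrix of its entries has norm at most $1+d$. Apply Lemma C.2 with $A_1=(1,0)^\top$ and $A_2=(0,-\vartheta)^\top$. It shows that $\eta$ is good with probability tending to one.

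Define process $b$ by

$$u_b=\eta-\frac{b(1-\kappa)}{1-b\kappa}\bar\eta\mathbf 1,\qquad w_b=(I-b\kappa W_0)^{-1}\eta,$$

with links chosen from $(w_b,G)$ as above. The vector $u_b$ is independent of $\Pi$. If $w_b$ is good, then $w_b-bWw_b=u_b$, so $y=w_b$.

If $s>1$, take $\vartheta=1/s$. Then $\kappa=0$ and $w_b=\eta$ for all $b$, which proves Theorem 1(ii). Comparing $b=\pm\bar\beta$ gives $\mathcal R_n\to\bar\beta$.

If $s\le1$, compare process $0$ with process $b=\sqrt{d/n}/\{2(1-\vartheta s)\}$. Let $l_j$ be the eigenvalues of $b\kappa W_0$. For large $n$, the Kullback–Leibler divergence of the law of $w_0$ from that of $w_b$, given $G$, is

$$\sum_j\{-\log(1-l_j)-l_j+l_j^2/2\}\le\tfrac32\,b^2\kappa^2n/d\le\tfrac38.$$

By Pinsker's inequality, the two vectors can be coupled to agree with probability at least $0.56$. The data then agree with probability at least $1/2$ for large $n$. Any estimator therefore has mean squared error at least $b^2/8$ under one of the two processes. Let $\vartheta\uparrow1$ and use $2\sqrt8<6$. ∎

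**Proof of Proposition 1.** Here $y=u$. Apply Lemma C.2 to $Z=[y,\sqrt d\,W_0x]$ with $A_1=(1,0)^\top$ and $A_2=(0,-R/s)^\top$. Then $CMy=-RGMx$, so $MWy=\rho\sqrt{1-R^2}\,W_0M\eta$. ∎

**Proof of Theorem 3.** For part (i), Lemma C.1 and polarization show that $\mathcal J(\theta_0)$ and $X^\top MS_jMX/n$ are $O_p(n^{-1/2})$. Since $\mathcal J(\hat\theta)\le\mathcal J(\theta_0)$, Proposition A.1 gives the result.

For parts (ii) and (iii), let $\mu$ be the tree measure or the spectral distribution of $B$, respectively. In both cases (A.3) holds, and polynomials equal in $L^2(\mu)$ give the same matrix $\phi(B)$. We first find a polynomial $\psi$ and constants $g_1,g_2$ such that

$$\|c_1(\psi-g_1-a)+c_2(g_2-a\psi)\|_{L^2(\mu)}<r\,\|c_1+c_2\psi\|_{L^2(\mu)}\quad\text{for all }(c_1,c_2)\ne0.\tag{B.2}$$

For groups, $G^2=(d-1)G+dI$. Take $g_1=-(d-1)/(d+k)$, $\psi=a+g_1$ and $g_2=\sigma_1^2$. The left side of (B.2) is then zero, and the right side is positive.

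For tree-like designs, take $g_1=0$, $g_2=(1-\tau^2)\sigma_1^2$ and

$$\psi_\infty=(1-\tau^2)\sigma_1\sum_{j\ge0}(-\tau)^jP_{2j+1}.$$

By (A.2), with norms in $L^2(\mu)$,

$$\|\psi_\infty-a\|=\tau\sigma_1=r_*,\qquad\|g_2-a\psi_\infty\|=(1-\tau)\sigma_2\|\psi_\infty\|=r_*\|\psi_\infty\|.$$

These two functions are orthogonal by parity, as are $1$ and $\psi_\infty$. The left side of (B.2) thus equals $r_*\|c_1+c_2\psi_\infty\|$. Since $r>r_*$, a long enough partial sum $\psi$ satisfies (B.2).

Now let $x,\eta$ be independent $N(0,I_n)$ vectors, and let $w=\psi(B)x+\epsilon\eta$ for a fixed small $\epsilon>0$. Consider the four vectors

$$x,\qquad w,\qquad\{\psi(B)-g_1I-B\}x/r,\qquad(g_2x-Bw)/r.$$

Each has the form $\phi(B)x+\phi'(B)\eta$ for a pair of polynomials $(\phi,\phi')\in L^2(\mu)^2$. An orthonormal basis for the span of these four pairs defines the columns of a Gaussian matrix $Z$. By (A.3), $Z$ satisfies the hypotheses of Lemma C.2.

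Write the first two vectors as $ZA_1$ and the last two as $ZA_2$. For small $\epsilon$, (B.2) gives $|A_2v|<|A_1v|$ for all $v\ne0$. With probability tending to one, the lemma therefore yields a network with

$$WMx=M\{\psi(B)-g_1I\}x,\qquad WMw=g_2Mx.$$

On this event $y=Mw$ satisfies, for every $b$,

$$y=bWy+Wx+u_b,\qquad u_b=(g_1-bg_2)Mx+\epsilon M\eta-\bar x\mathbf 1.$$

The pair $(x,u_b)$ is independent of $\Pi$ and satisfies Assumption 4, with one $L$ for all $b$. ∎

## Appendix C: Auxiliary Results

The first lemma is a version of the classical variance calculation for permutation statistics.

**Lemma C.1.** *Let $S$ be symmetric with $S\mathbf 1$ constant, and fix $v\perp\mathbf 1$. Then $\langle\tilde\Pi v,S\tilde\Pi v\rangle$ has mean $(\overline{\operatorname{tr}}\,S)\|v\|^2$ and variance $O(\|S\|^2n^{-2}\sum_iv_i^4)$. If $S$ has constant diagonal, the variance is at most $2\|v\|^4\operatorname{tr}(S^2)/\{n(n-3)\}$.*

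**Proof.** Let $\mathcal V$ be the space of symmetric matrices with zero diagonal and zero row sums. Put $g_i=S_{ii}-\operatorname{tr}S/n$. For a suitable scalar $c$,

$$S=S_0+(\overline{\operatorname{tr}}\,S)I+c\mathbf 1\mathbf 1^\top+\frac{n\operatorname{diag}(g)-g\mathbf 1^\top-\mathbf 1g^\top}{n-2},\qquad S_0\in\mathcal V.$$

The other terms are orthogonal to $\mathcal V$, so $\operatorname{tr}S_0^2\le\operatorname{tr}S^2$.

Under conjugation by permutations, $\mathcal V$ is the absolutely irreducible representation indexed by $(n-2,2)$, of dimension $n(n-3)/2$ (Diaconis, 1988). Apply the Schur orthogonality relations to $S_0$ and the projection of $vv^\top/n$ on $\mathcal V$. They show that $\langle\tilde\Pi v,S_0\tilde\Pi v\rangle$ has mean zero and second moment at most $\|v\|^4\operatorname{tr}(S_0^2)/\dim\mathcal V$.

The last term of the decomposition contributes $\sum_ig_i(\tilde\Pi v)_i^2/(n-2)$. This has mean zero and variance at most $\sum_ig_i^2\sum_iv_i^4/\{(n-1)(n-2)^2\}$. It vanishes when the diagonal is constant. ∎

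Every contraction of a Gaussian space extends to a Markov operator, given by the Mehler kernel (Janson, 1997, Chapter 4). We need an exact version of this fact for a finite sample.

**Lemma C.2.** *Fix $q$. Let $Z$ be a centered, jointly Gaussian $n\times q$ matrix whose entries have bounded variances and a covariance matrix of norm at most $n^{o(1)}$. Suppose that all but $n^{o(1)}$ rows are $N(0,I_q)$. Let $A_1,A_2$ be fixed matrices with $q$ rows and $|A_2v|<|A_1v|$ for all $v\ne0$. With probability tending to one, some feasible $V$ satisfies*

$$VMZA_1=MZA_2.$$

*If $A_1$ and $A_2$ are orthogonal column vectors, $V$ can be taken symmetric.*

**Proof.** Below, $c>0$ is a constant that may decrease from line to line. Statements about the sample hold with probability tending to one. We use the Gaussian Poincaré inequality: for Gaussian $Y$ and locally Lipschitz $f$,

$$\operatorname{Var}f(Y)\le\|\operatorname{Cov}Y\|\,E|\nabla f(Y)|^2$$

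(Boucheron, Lugosi and Massart, 2013, Theorem 3.20).

*Step 1: reduction.* Let $\zeta_i$ be the rows of $Z$ and $\Sigma=Z^\top MZ/n$. The Poincaré and Chebyshev inequalities give $|\bar\zeta|+\|\Sigma-I\|\le n^{-1/3}$.

Let $T=A_2(A_1^\top A_1)^{-1}A_1^\top$. In the symmetric case, take instead

$$T=\frac{A_2A_1^\top+A_1A_2^\top}{|A_1|^2}-\frac{A_1^\top A_2}{|A_1|^4}A_1A_1^\top.$$

In both cases $TA_1=A_2$ and $\|T\|<1$. Define $\hat T$ by the same formula with $\Sigma^{1/2}A_j$ in place of $A_j$, so that $\|\hat T-T\|=O(n^{-1/3})$. Put $\Xi=[\mathbf 1,MZ\Sigma^{-1/2}]$ and $D=\operatorname{diag}(1,\hat T)$.

It suffices to find a nonnegative $V$ with zero diagonal such that

$$V\Xi=\Xi D,\qquad V^\top\Xi=\Xi D^\top.\tag{C.1}$$

If $D$ is symmetric, $(V+V^\top)/2$ also satisfies (C.1).

*Step 2: an approximate solution.* Choose $\epsilon\in(0,1)$ so that $T_1=T/(1-\epsilon)$ has norm $\vartheta<1$. Let $\mathcal K(\zeta,\zeta')$ be the density, relative to the product of the marginals, of two jointly Gaussian $N(0,I_q)$ row vectors with $E[\zeta'\mid\zeta]=\zeta T_1$. In singular-value coordinates, $\mathcal K$ is a product of factors

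$$(1-t^2)^{-1/2}\exp\Bigl\{\frac{2tvv'-t^2(v^2+v'^2)}{2(1-t^2)}\Bigr\},\qquad0\le t\le\vartheta.$$

Each exponent is at most $t(v^2+v'^2)/\{2(1+t)\}$.

Choose $\gamma>1$ with $2\gamma\vartheta/(1+\vartheta)<1$, and let $L_n=\sqrt{2\gamma\log n}$. A union bound gives $\max_i|\zeta_i|\le L_n$. For $|\zeta|,|\zeta'|\le L_n+1$,

$$\mathcal K\le n^{1-c},\qquad|\nabla\log\mathcal K|=O(L_n).\tag{C.2}$$

Let $\chi$ be a 1-Lipschitz cutoff equal to one on the ball of radius $L_n$ and zero outside radius $L_n+1$. For fixed $|\zeta|\le L_n$, put $f(\zeta')=\mathcal K(\zeta,\zeta')\chi(\zeta')(1,\zeta')$.

The conditional law of $\zeta'$ has mean of norm at most $\vartheta L_n$ and covariance at most $I$. Hence $Ef(\zeta_j)=(1,\zeta T_1)+O(n^{-c})$ for each $N(0,I_q)$ row. By (C.2) and $E\mathcal K(\zeta,\zeta_j)=1$, each such row also has $E|\nabla f(\zeta_j)|^2\le n^{1-c}$. By the Poincaré inequality, these rows contribute variance at most $n^{-c}$ to $n^{-1}\sum_jf(\zeta_j)$. The exceptional rows contribute $O(n^{-c})$ in total.

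Apply Chebyshev's inequality on an $n^{-c'}$-net of the ball, with $c'$ small enough for a union bound. Extend to the whole ball by the gradient bound in (C.2). This gives

$$\max_i\Bigl|\frac1n\sum_j\mathcal K(\zeta_i,\zeta_j)(1,\zeta_j)-(1,\zeta_iT_1)\Bigr|\le n^{-c}.$$

The same holds with the arguments of $\mathcal K$ exchanged and $T_1^\top$ in place of $T_1$. Set $V_{ii}=0$ and

$$V_{ij}=\{\epsilon+(1-\epsilon)\mathcal K(\zeta_i,\zeta_j)\}/n\qquad(i\ne j).$$

Then $E_1=\Xi D-V\Xi$ and $E_2=\Xi D^\top-V^\top\Xi$ have entries $O(n^{-c})$.

*Step 3: exact correction.* Since $\Xi^\top\Xi=nI$, we have $\Xi^\top E_1=E_2^\top\Xi$ for any $V$. The matrix

$$U=n^{-1}(E_1\Xi^\top+\Xi E_2^\top)-n^{-2}\Xi\Xi^\top E_1\Xi^\top$$

therefore satisfies $U\Xi=E_1$ and $U^\top\Xi=E_2$. Its entries are at most $n^{-1+o(1)}$ times the largest absolute entry of $(E_1,E_2)$.

Add the off-diagonal part of $U$ to $V$. Both errors become $\operatorname{diag}(U)\Xi$, which is smaller by a factor $n^{-1+o(1)}$. Repeating this step converges to a solution of (C.1) with zero diagonal. Each off-diagonal entry starts at $\epsilon/n$ or more and changes by $o(1/n)$ in total, so the limit is nonnegative. ∎
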